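# COARSE SCHRÖDINGER BRIDGE BOUNDS FROM ONE CAUCHY–SCHWARZ ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Schrödinger bridge can be approximated by solving on coarse states and lifting the solution back to the prescribed marginals. Anonymous (2026) proves that, for a positive finite reference, a log-interaction residual $\eta$ costs at most $\min\{2\eta,\eta^2/2\}$ in either Kullback–Leibler (KL) direction and $\tanh(\eta/2)$ in total variation. That proof establishes an exact reduction theorem and then treats the three bounds by separate arguments. Can one argument give them all? We show that first-order optimality and one Cauchy–Schwarz estimate suffice. If $t$ is the total-variation error, the two KL directions sum to at most $2\eta t$, and each is at least $2t^2$. Subtraction gives both KL bounds, and the same estimate with a different denominator gives the hyperbolic tangent. We prove the complete finite theorem, including its sharpness statement, cross-ratio criterion, and sparse-query converse, using only elementary calculus. The argument also carries the finite-state constants to standard Borel spaces.

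## 1 INTRODUCTION

A Schrödinger bridge is the law closest in relative entropy to a reference process among those with given endpoint distributions (Léonard, 2014). When one reference serves many endpoint pairs, Anonymous (2026) proposes to optimize only the masses exchanged between coarse cells. The main result of that paper, its Theorem 4.3, bounds the resulting error uniformly over all endpoint pairs and provides a converse. Its proof passes through the entropy chain rule, two Pythagorean relations, an exponential tilt, Hoeffding's lemma, and a two-atom optimization. How much of this does the theorem need?

None of these steps is needed if the two KL directions are handled together. Differentiating the fine and coarse objectives along the difference of their solutions gives the *sum* of the two directions exactly. A lower bound on either direction is then an upper bound on the other. Discarding the unwanted direction loses a factor of two, whereas subtracting its elementary lower bound gives the sharp coefficient.

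**This note makes two contributions.** (i) It derives all three accuracy bounds from one identity and one estimate, as part of a self-contained proof of the full theorem. (ii) It applies the same argument on general state spaces, improving the bounds $2\eta$ and $\sqrt\eta$ of Anonymous (2026, Theorem 4.2) to $\min\{2\eta,\eta^2/2\}$ and $\tanh(\eta/2)$. Exact reduction, previously an input to the proof, becomes the case $\eta=0$.

## 2 Related Work

Stability theory for entropic transport supplies the starting point. Eckstein & Nutz (2022, Lemma 4.5) control the sum of the two KL directions by the cost perturbation integrated against the difference of the optimizers. For a uniform perturbation $\eta$, their Proposition 3.12 bounds this sum by $\eta^2$ and total variation by $\eta/2$. The corresponding finite identity appears in Anonymous (2026, equations (57) and (76)), where it serves the total-variation and query-dependent bounds. We use it for the uniform directional bounds as well, and obtain it directly from the coarse problem. Differentiating entropy along a segment to express optimality is classical (Csiszár, 1975).

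The two lower bounds we need are also known. One is Pinsker's inequality, and our proof of it is the standard Cauchy–Schwarz argument for strong convexity of entropy (see Nesterov, 2005). The other is the sharp lower bound on symmetrized KL at fixed total variation (Gilardoni, 2006; Sason, 2015, Proposition 4). We get it from the same estimate by interpolating between the pointwise minimum and maximum of the two laws. Pinsker's inequality is dual to Hoeffding's lemma (Bobkov & Götze, 1999), so citing it would only relocate part of the original work. Both lower bounds are therefore proved below.

For the cross-ratio criterion, the converse, and sharpness, the constructions of Anonymous (2026, Theorem B.14 and Corollary B.16) are already elementary. We include condensed proofs using those constructions and claim no new idea for these parts.

## 3 Problem setup

Let $K\in\mathbb R_{>0}^{N\times N}$, put $L=\log K$ entrywise, and let $q:[N]\to[B]$ be surjective. A *fit* is a matrix

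$$h_{ij}=a_i+b_j+c_{q(i),q(j)},\qquad a,b\in\mathbb R^N,\quad c\in\mathbb R^{B\times B}.$$

Its coarse kernel is $W=e^c$, and $\eta_q(K)=\inf_h\max_{i,j}|L_{ij}-h_{ij}|$ is the best residual.

For probability vectors $\mu,\nu$ on $[N]$, let $\Pi(\mu,\nu)$ denote their couplings and $\mu^{\mathsf B},\nu^{\mathsf B}$ their images under $q$. The fine and coarse optimizers are

$$Q=\arg\min_{Z\in\Pi(\mu,\nu)}\sum Z\log\frac ZK,\qquad \Gamma=\arg\min_{Z\in\Pi(\mu^{\mathsf B},\nu^{\mathsf B})}\sum Z\log\frac ZW. \tag{1}$$

Up to a constant, the coarse objective equals $\mathrm{KL}(Z\|\mu^{\mathsf B}\otimes\nu^{\mathsf B})-\sum cZ$. The *conditional lift* of $\Gamma$ is

$$P_{ij}=\Gamma_{q(i),q(j)}\,\frac{\mu_i}{\mu^{\mathsf B}_{q(i)}}\,\frac{\nu_j}{\nu^{\mathsf B}_{q(j)}}, \tag{2}$$

with $P_{ij}=0$ when $\mu_i\nu_j=0$. Summing (2) over either index shows that $P\in\Pi(\mu,\nu)$. We measure its error by

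$$F=\mathrm{KL}(P\|Q),\qquad G=\mathrm{KL}(Q\|P),\qquad t=\|P-Q\|_{\mathrm{TV}}=\tfrac12\sum|P-Q|.$$

Finally, call a rectangle with rows $i\ne i'$ and columns $j\ne j'$ *eligible* if $q(i)=q(i')$ or $q(j)=q(j')$. Its log cross-ratio is $L_{ij}+L_{i'j'}-L_{ij'}-L_{i'j}$. Let $D_q(K)$ be the largest absolute log cross-ratio of an eligible rectangle, or zero if there is none.

## 4 Each KL direction bounds the other

The following is Theorem 4.3 of Anonymous (2026), with the same hypotheses and constants.

**Theorem 4.1** (Finite-kernel accuracy, criterion, and converse)**.**

*(a) If $\max_{i,j}|L_{ij}-h_{ij}|\le\eta$, then every endpoint pair, with or without zero entries, satisfies*

$$\max\{F,G\}\le\min\{2\eta,\eta^2/2\},\qquad t\le\tanh(\eta/2). \tag{3}$$

*(b) The best residual satisfies $D_q(K)/4\le\eta_q(K)\le D_q(K)$.*

*(c) There is an endpoint pair with at most two states on each side such that $F\ge\log\cosh(D_q(K)/4)$ for every positive coarse kernel.*

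*(d) The coefficient $1/2$ of $\eta^2$ in (3) cannot be lowered as $\eta\to0$.*

**Why the bounds hold.** The derivatives of both objectives in (1) vanish at their minimizers. Subtracting these two conditions gives

$$F+G=\sum(Q-P)(L-h)\le2\eta t. \tag{4}$$

For any two positive probability vectors, Cauchy–Schwarz gives

$$\min\{F,G\}\ge2t^2,\qquad F+G\ge2t\log\frac{1+t}{1-t}. \tag{5}$$

The first inequality leaves at most $2\eta t-2t^2$ for the larger direction, and this is at most both $2\eta$ and $\eta^2/2$. The second forces $\log\frac{1+t}{1-t}\le\eta$, which is the total-variation bound. Appendices B.1–B.3 give the complete proof.

### 4.1 General references: the same constants

Now let $q:\mathsf X\to\mathsf B$ be a measurable map of standard Borel spaces. Let $R$ be a law on a standard Borel path space, with conditional bridges $R^{xy}$ and endpoint law $r$ equivalent to the product $r_0\otimes r_T$ of its marginals. Put $\ell=\log\frac{\mathrm dr}{\mathrm d(r_0\otimes r_T)}$. A fit is $h(x,y)=a(x)+b(y)+c(q(x),q(y))$ with $a,b,c$ bounded and measurable.

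Call $(\mu,\nu)$ *admissible* if some coupling has finite KL relative to $r$. For such a pair, let $Q$ minimize $\mathrm{KL}(\cdot\|r)$ over $\Pi(\mu,\nu)$, and let $\Gamma$ minimize $\mathrm{KL}(Z\|\mu^{\mathsf B}\otimes\nu^{\mathsf B})-\int c\,\mathrm dZ$ over $\Pi(\mu^{\mathsf B},\nu^{\mathsf B})$. The conditional lift (2) takes the form

$$\frac{\mathrm dP}{\mathrm d(\mu\otimes\nu)}(x,y)=\frac{\mathrm d\Gamma}{\mathrm d(\mu^{\mathsf B}\otimes\nu^{\mathsf B})}(q(x),q(y)). \tag{6}$$

**Theorem 4.2** (Quadratic accuracy on standard Borel spaces)**.** *Suppose $|\ell-h|\le\eta$ almost everywhere under $r_0\otimes r_T$. For every admissible pair, $P$ belongs to $\Pi(\mu,\nu)$ and (3) holds. The path laws $\int R^{xy}\,\mathrm dP$ and $\int R^{xy}\,\mathrm dQ$ have the same KL divergences and total-variation distance as $P$ and $Q$. In particular, $\eta=0$ implies $P=Q$.*

Since $\tanh(\eta/2)\le\min\{1,\eta\}\le\sqrt\eta$, this contains Theorems 4.1 and 4.2 of Anonymous (2026). The main change from the finite proof is that the derivatives become one-sided (Appendix B.4). The proof of Theorem 4.1 does not use this extension.

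### 4.2 Which steps are no longer needed?

Table 1 compares the two routes to (3). The present route never shows that the lift solves a fine-state problem, and it uses no scaling potentials or tilted law.

Table 1: Ingredients of the finite accuracy bounds.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Using coarse optimality | Entropy chain rule and exact reduction (Lemma B.4, Theorem B.5) | One derivative of the coarse objective |
| KL at most $2\eta$ | Objective comparison and Csiszár's Pythagorean inequality (Theorem B.7) | Subtract the first bound in (5) from (4) |
| KL at most $\eta^2/2$ | Diagonal scaling, a tilted law, a Pythagorean identity, and Hoeffding's lemma (Theorem B.15) | The same subtraction |
| Total variation | Identity (4), log-sum reduction to two atoms, and optimization over their masses (Theorem B.15) | Compare (4) with the second bound in (5) |

## 5 Conclusion

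The accuracy of a coarse Schrödinger bridge follows from first-order optimality and Cauchy–Schwarz. Optimality bounds the sum of the two KL directions linearly in total variation, while Cauchy–Schwarz bounds the directions from below. Comparing the two gives the linear, quadratic, and hyperbolic-tangent estimates together, on finite and general state spaces alike.

## REFERENCES

Anonymous. Reusable Schrödinger bridges from coarse endpoint interactions. Under review at ICLR 2027, 2026.

Sergey G. Bobkov and Friedrich Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163(1):1–28, 1999.

Imre Csiszár. I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, 3(1):146–158, 1975.

Stephan Eckstein and Marcel Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 54(6):5922–5948, 2022. Numbering follows arXiv:2110.06798.

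Gustavo L. Gilardoni. On the minimum $f$-divergence for given total variation. *Comptes Rendus Mathématique*, 343(11–12):763–766, 2006.

Christian Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems*, 34(4):1533–1574, 2014.

Yurii Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

Igal Sason. Tight bounds for symmetric divergence measures and a refined bound for lossless source coding. *IEEE Transactions on Information Theory*, 61(2):701–707, 2015. arXiv:1403.7164.

# Appendix

# A NOTATION AND CONVENTIONS

Logarithms, products, and quotients of matrices are entrywise, $0\log0=0$, and $\langle U,V\rangle=\sum_{ij}U_{ij}V_{ij}$. For a finite query, all couplings vanish on rows and columns of zero marginal mass. We delete these rows and columns at both resolutions, which changes neither the objectives nor $F,G,t$. The remaining matrices may be rectangular, and their marginals are strictly positive.

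# B PROOFS

We first prove the optimality condition and the lower bounds (5). We then combine them to obtain the accuracy bounds, treat the criterion and converse, and finish with general state spaces.

### B.1 One derivative and one estimate

**Lemma B.1** (Stationarity)**.** *Let $A$ be a positive matrix and $\mu,\nu$ positive probability vectors of matching sizes. The minimizer $Z$ of $\sum Z\log(Z/A)$ over $\Pi(\mu,\nu)$ is unique and positive. It satisfies $\langle d,\log(Z/A)\rangle=0$ for every matrix $d$ with zero row and column sums.*

*Proof.* The objective is continuous and strictly convex on a compact convex set, so it has a unique minimizer. If $Z$ had zero entries, moving to $(1-s)Z+s\,\mu\otimes\nu$ would change the objective by $\kappa s\log s+O(s)$, where $\kappa>0$ is the $\mu\otimes\nu$-mass of those entries. This is negative for small $s>0$, so $Z>0$. Hence $Z+sd$ is feasible for small $s$ of either sign, and the derivative at $s=0$ vanishes. That derivative is $\langle d,1+\log(Z/A)\rangle=\langle d,\log(Z/A)\rangle$. □

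We state the second lemma for densities so that it serves both theorems. In the finite case, integrals without a displayed variable are sums over matrix entries.

**Lemma B.2** (Two lower bounds)**.** *If probability laws $P,Q$ have positive densities $f,g$ with respect to a common measure, then (5) holds.*

*Proof.* Put $d=g-f$. Then $\int d=0$, $\int|d|=2t$, and $\int\min(f,g)=1-t>0$. For every positive integrable $z$, Cauchy–Schwarz gives

$$\int\frac{d^2}{z}\ \ge\ \frac{4t^2}{\int z}. \tag{7}$$

Direct integration in $s$ gives the pointwise identities

$$f\log\frac fg+d=\int_0^1\frac{s\,d^2}{f+sd}\,\mathrm ds,\qquad d\log\frac gf=\int_0^1\frac{d^2}{\min(f,g)+s|d|}\,\mathrm ds.$$

The left sides integrate to $F$ and $F+G$. The denominators on the right have masses $1$ and $1-t+2ts$. Exchanging the nonnegative integrals and applying (7) yields

$$F\ge\int_0^14t^2s\,\mathrm ds=2t^2,\qquad F+G\ge\int_0^1\frac{4t^2\,\mathrm ds}{1-t+2ts}=2t\log\frac{1+t}{1-t}.$$

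Exchanging $f$ and $g$ gives $G\ge2t^2$. □

### B.2 The three accuracy bounds

*Proof of Theorem 4.1(a).* By Lemma B.1, $Q$ and $\Gamma$ are positive, and hence so is $P$. The matrix $d=Q-P$ has zero row and column sums. So does the coarse matrix $\bar d$ obtained by summing $d$ over each pair of cells.

By (2), $\log P_{ij}-h_{ij}$ equals $\log(\Gamma/W)_{q(i),q(j)}$ plus a function of $i$ and a function of $j$. These last two terms pair to zero with $d$. Lemma B.1, applied to the two problems in (1), therefore gives

$$\langle d,\log Q-L\rangle=0,\qquad \langle d,\log P-h\rangle=\langle\bar d,\log(\Gamma/W)\rangle=0.$$

Subtracting proves (4):

$$F+G=\langle d,\log Q-\log P\rangle=\langle d,L-h\rangle\le2\eta t.$$

By the first bound of Lemma B.2,

$$\max\{F,G\}=F+G-\min\{F,G\}\le2\eta t-2t^2.$$

The right side is at most $2\eta$ because $t\le1$, and at most $\eta^2/2$ because $(\eta-2t)^2\ge0$. If $t>0$, the second bound of Lemma B.2 and (4) give $\log\frac{1+t}{1-t}\le\eta$. This is $t\le\tanh(\eta/2)$, which also holds when $t=0$. □

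### B.3 Cross-ratios, sparse queries, and sharpness

Write $D=D_q(K)$. The constructions in this subsection are those of Anonymous (2026).

*Proof of Theorem 4.1(b).* Every fit has $h_{ij}+h_{i'j'}-h_{ij'}-h_{i'j}=0$ on an eligible rectangle. The log cross-ratio is thus a signed sum of four entries of $L-h$, so $D\le4\eta_q(K)$.

For the other inequality, fix a representative in each cell and write $\bar\imath$ for the representative of the cell containing $i$. Set

$$a_i=\min_k(L_{ik}-L_{\bar\imath k}),\qquad b_j=\min_k(L_{kj}-L_{k\bar\jmath}),\qquad c_{q(i),q(j)}=L_{\bar\imath\bar\jmath}+D.$$

Then

$$L_{ij}-h_{ij}=(L_{ij}-L_{\bar\imath j}-a_i)+(L_{\bar\imath j}-L_{\bar\imath\bar\jmath}-b_j)-D.$$

Each bracket is nonnegative, and is either zero or the log cross-ratio of an eligible rectangle. Each therefore lies in $[0,D]$, giving $|L_{ij}-h_{ij}|\le D$. □

*Proof of Theorem 4.1(c).* If $D=0$, any two point masses suffice. Otherwise choose an eligible rectangle with log cross-ratio $D$, exchanging its columns if needed to fix the sign. Let $\mu$ and $\nu$ be uniform on its two rows and two columns. One coarse marginal is a point mass, so $\Gamma=\mu^{\mathsf B}\otimes\nu^{\mathsf B}$ for every $W$. By (2), all four entries of $P$ equal $1/4$.

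The marginals force $Q=\left(\begin{smallmatrix}x&y\\y&x\end{smallmatrix}\right)$ with $x+y=1/2$. Lemma B.1 with $d=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ gives $2\log(x/y)=D$. Hence

$$F=\log\frac1{4\sqrt{xy}}=\log\frac{x+y}{2\sqrt{xy}}=\log\cosh\frac D4.\qquad\square$$

*Proof of Theorem 4.1(d).* Take $N=2$, $B=1$, $L=\left(\begin{smallmatrix}\eta&-\eta\\-\eta&\eta\end{smallmatrix}\right)$, and $h=0$. The residual is $\eta$ and $D=4\eta$, so the preceding query has $F=\log\cosh\eta$. The identity in (4) gives $F+G=2\eta(x-y)=\eta\tanh\eta$. Thus both $F$ and $G$ equal $\eta^2/2+O(\eta^4)$. □

### B.4 General state spaces

Existence of the optimizers in Section 4.1 follows from Csiszár (1975, Theorem 2.1): if a convex set of probability laws is closed in total variation and contains a law of finite KL relative to a given probability, then that KL attains its minimum on the set. Strict convexity gives uniqueness. For the coarse problem, the given probability is proportional to $e^c\,\mu^{\mathsf B}\otimes\nu^{\mathsf B}$. We also use data processing, which states that KL does not increase under a measurable map.

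**Lemma B.3** (One-sided stationarity)**.** *Let $\sigma$ be a product of two probability laws and let $w$ be essentially bounded. Suppose $z$ minimizes $\int z(\log z-w)\,\mathrm d\sigma$ among the $\sigma$-densities of their couplings. Then $z>0$ almost everywhere. For every such density $z'$ with $\int z'\log z'\,\mathrm d\sigma<\infty$, both $z\log z$ and $z'\log z$ are integrable, and*

$$\int(z'-z)(\log z-w)\,\mathrm d\sigma\ge0.$$

*Proof.* The density $1$ is feasible, so the minimum is finite and $z\log z$ is integrable. Put $\phi(u)=u\log u-wu$. For $0<s\le1$, the quotients

$$\frac{\phi(z+s(z'-z))-\phi(z)}{s}$$

have nonnegative integrals by minimality. By convexity, they are bounded above by the integrable function $\phi(z')-\phi(z)$ and decrease, as $s\downarrow0$, to $(z'-z)(1+\log z-w)$. This limit is read as $-\infty$ where $z=0<z'$ and as zero where $z=z'=0$. Monotone convergence shows that the limit is integrable with nonnegative integral. The choice $z'=1$ proves positivity. The remaining claims follow because $w$ is bounded and $\int(z'-z)\,\mathrm d\sigma=0$. □

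*Proof of Theorem 4.2.* Put $\rho=\mu\otimes\nu$. Admissibility and data processing make $\mathrm{KL}(\mu\|r_0)$ and $\mathrm{KL}(\nu\|r_T)$ finite. In particular, $|\ell-h|\le\eta$ holds $\rho$-almost everywhere. Every coupling is carried by $\{\mathrm d\mu/\mathrm dr_0>0\}\times\{\mathrm d\nu/\mathrm dr_T>0\}$, where $r$ and $\rho$ are equivalent. Thus only couplings $Z\ll\rho$ can have finite objective, and for them

$$\mathrm{KL}(Z\|r)=\mathrm{KL}(Z\|\rho)-\int\ell\,\mathrm dZ+\mathrm{KL}(\mu\|r_0)+\mathrm{KL}(\nu\|r_T).$$

Lemma B.3 therefore applies to the fine problem with $w=\ell$ and to the coarse problem with $w=c$. It shows that $g=\mathrm dQ/\mathrm d\rho$ and $f=\mathrm dP/\mathrm d\rho$ are positive almost everywhere.

Integrating (6) in either variable gives $1$, so $P\in\Pi(\mu,\nu)$. Moreover, $\mathrm{KL}(P\|\rho)=\mathrm{KL}(\Gamma\|\mu^{\mathsf B}\otimes\nu^{\mathsf B})<\infty$, so $P$ is a valid competitor in the fine problem. The image of $Q$ under $(q,q)$ is a valid competitor in the coarse problem by data processing. Lemma B.3 gives

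$$\int(f-g)(\log g-\ell)\,\mathrm d\rho\ge0,\qquad\int(g-f)(\log f-h)\,\mathrm d\rho\ge0.$$

In the second inequality we pulled the coarse integral back through $(q,q)$ and inserted $a(x)+b(y)$, which has the same integral under $P$ and $Q$. Adding yields

$$F+G\le\int(g-f)(\ell-h)\,\mathrm d\rho\le2\eta t.$$

Lemma B.2 now gives (3) exactly as in Appendix B.2. Finally, $\int R^{xy}\,\mathrm dP$ has density $(f/g)(X_0,X_T)$ with respect to $\int R^{xy}\,\mathrm dQ$, where $X_0,X_T$ are the path endpoints. Both KL directions and total variation therefore agree for the path laws and their couplings. □
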